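\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dee}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\OCPN}{(\mathrm{OCP}_N)}
\newcommand{\OCPT}{(\mathrm{OCP}_T)}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title[Exergy-optimal predictive control for every horizon]{Exergy-optimal control of linear heat transport: Stability of predictive control for every horizon}
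\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Economic model predictive control without terminal conditions is in general only practically stable, and only for long horizons. We remove both restrictions for linear heat transport, in finite or infinite dimensions, controlled by sampled and bounded port temperatures. The cost is the supplied exergy plus arbitrary smooth convex penalties on the individual logarithmic port temperatures. We prove that the optimal control is an order-preserving strict contraction of the initial state. Hence, for every horizon, the closed loop has a globally asymptotically stable steady state. Convergence persists under delays and when the plant is replaced by any other system of the class. For strongly convex penalties, the rate is independent of the horizon, one solver sweep per sampling instant suffices for convergence, and the steady state approaches the optimal one exponentially in the horizon. Tracking of interior temperatures is allowed under a horizon-independent smallness condition, which cannot be dropped. Finally, we prove semiglobal stability for every horizon for heat exchanger networks driven by bounded entropy flows, under collocation conditions and for a large enough flow bound.
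\end{abstract}

\maketitle

\noindent\textbf{Mathematics subject classifications.} 93B45, 93D20, 49K40, 80M50

\section{Introduction}

\noindent Irreversible port-Hamiltonian systems build the first and second laws of thermodynamics into the state equation \cite{RMS}. Their natural cost functional is the supplied exergy, that is, the work that ideal heat pumps consume in operating the ports. Optimal control with such costs was studied in \cite{Maschke,Philipp}, where turnpike properties with respect to thermodynamic equilibria are proved.

Esterhuizen, Maschke, Preuster, Schaller and Worthmann \cite{Source} used the exergy to obtain existence of trajectories and of optimal controls. They also applied model predictive control (MPC) without terminal conditions to a heat exchanger network held away from equilibrium. For each horizon they tried, the closed loop converged to a steady state, and this steady state moved towards the turnpike as the horizon grew. They left the explanation open, and proposed the availability function as a tracking term for further study.

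General MPC theory does not predict exact convergence at short horizons. For positive definite costs, stabilising horizons are estimated from controllability bounds \cite{GPSW}; see \cite{Schurig} for a recent horizon bound for positive systems on graphs. For economic costs, strict dissipativity and suitable controllability give convergence to a \emph{neighbourhood} of the optimal steady state when the horizon is \emph{long} \cite{GS}. The offset can be removed by a terminal penalty built from the multiplier of that steady state \cite{ZF}. The classical stability result for schemes with one solver iteration per sampling instant is local \cite{Diehl}.

We show that, for heat transport with exergy cost, stability has a different source: the optimal control problem inherits the maximum principle of the heat equation. We work with stable linear systems that preserve positivity, uniform temperatures and energy, and whose port temperatures are sampled and bounded. The class contains networks, heat equations and pipe flows. All distances are measured in the supremum norm of the logarithmic temperature. The cost is the supplied exergy plus smooth convex penalties on the single ports, which may be zero or arbitrarily large. Convex tracking terms for interior temperatures are admitted under a smallness condition, (A2) below, which does not involve the horizon. Our results are the following.
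\begin{itemize}[leftmargin=1.5em]
\item The optimal control is unique, and it is an order-preserving strict contraction of the initial state (Theorem~\ref{thm:comparison}).
\item For \emph{every} horizon, the MPC closed loop has a globally asymptotically stable steady state. Under a strong convexity condition, (A3) below, the rate is uniform in the horizon and this steady state tends exponentially to the optimal one (Theorem~\ref{thm:mpc}).
\item Global convergence persists under delays and for any plant of the class, however different from the model. It also persists for networks with radiative or other power-law transfer. Under (A3), one sweep of scalar minimisations per sampling instant is enough (Theorem~\ref{thm:robust} and Proposition~\ref{prop:plants}).
\item The smallness condition cannot be dropped. For any given horizon, a large weight on a remote sensor destabilises a chain of three compartments (Proposition~\ref{prop:unstable}).
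\item For the continuous-time problem and algorithm of \cite{Source}, the sampled closed loop is a contraction for every horizon, on any prescribed bounded set (Theorem~\ref{thm:flow}). This requires a large flow bound, a tracked actuator, an unactuated neighbour for each untracked actuator, and a small weight on the remaining tracking terms.
\end{itemize}
Both observations of \cite{Source} are thereby proved under these conditions. We do not claim that the particular parameter values simulated there lie within our thresholds.

Several ingredients are known. Monotone dependence of minimisers on parameters is the theme of Topkis' theory of submodularity \cite{Topkis}. Sensitivity bounds from $L^\natural$-convexity are used in inventory theory \cite{Zipkin}, and convergence of rolling plans is known for one-sector growth models \cite{BMM}. Convexity of positive bilinear systems in logarithmic coordinates is exploited in \cite{Colaneri,RB}. Our robustness argument is a small-gain argument in the manner of \cite{AS}; related reasoning gives convergence of online \emph{steady-state} optimisation for monotone plants \cite{BD}. To our knowledge, the comparison principle for the exergy cost and its consequences for MPC are new.

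\textbf{Outline.} Section~\ref{sec:class} defines the systems and the cost. Section~\ref{sec:comparison} proves the comparison principle, and Section~\ref{sec:mpc} deduces stability. Section~\ref{sec:examples} treats heat conduction with thermostats and contains the counterexample. Section~\ref{sec:flow} deals with bounded entropy flows. Section~\ref{sec:conclusion} lists what remains open.

\textbf{Notation.} We write $\|\cdot\|$ for supremum norms and the induced operator norms, $\one$ for the constant one, $\ee_i$ for unit vectors, and $[k:l]:=[k,l]\cap\mathbb Z$. Inequalities, products, exponentials and logarithms of vectors and functions are understood pointwise. A linear map $O$ is \emph{positive} if it preserves nonnegativity, and \emph{averaging} if in addition $O\one=\one$. For an averaging map, $x\mapsto\ln(Oe^x)$ is order-preserving and commutes with the addition of constants, so it is nonexpansive.

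\section{Sampled thermal systems}\label{sec:class}

\noindent Consider a body with temperature field $\vartheta$ and $m$ ports, which are held at temperatures $\tau_1,\dots,\tau_m$ during one sampling interval. Let $\vartheta^+$ be the field at the end of the interval and $q_i$ the heat supplied through port $i$.

\begin{definition}\label{def:system}
A \emph{sampled thermal system} consists of
\begin{enumerate}[(i)]
\item a finite measure space $(\Omega,\mathfrak c)$, describing the heat capacity, with state space $X:=\mathcal L^\infty(\Omega,\mathfrak c)$ and energy $H(\vartheta):=\int_\Omega\vartheta\,\dee\mathfrak c$,
\item positive linear maps $A:X\to X$, $B:\R^m\to X$, $C:X\to\R^m$ and $D:\R^m\to\R^m$ with $A\one+B\one=\one$,
\item the equations
\begin{equation}\label{eq:system}
\vartheta^+=A\vartheta+B\tau,\qquad q=\diag(\kappa)\tau-C\vartheta-D\tau,\qquad\kappa:=C\one+D\one.
\end{equation}
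\end{enumerate}
We require the energy balance
\begin{equation}\label{eq:energy}
H(\vartheta^+)-H(\vartheta)=\one^\top q\qquad\text{for all }\vartheta\in X,\ \tau\in\R^m,
\end{equation}
as well as $\|A^k\|\to0$ for $k\to\infty$ and $\kappa_i^0:=H(B\ee_i)>0$ for all $i$.
\end{definition}

No symmetry is assumed. For example, the plug flow $\vartheta^+=(\tau,\vartheta_1,\dots,\vartheta_{n-1})$ with $q=\tau-\vartheta_n$ is a sampled thermal system. Conduction is treated in Section~\ref{sec:examples}.

We take the reference temperature as the unit and use the variables $x:=\ln\vartheta$ and $v:=\ln\tau$. Port $i$ supplies the entropy $q_i/\tau_i$, and hence the exergy $(1-e^{-v_i})q_i$. Given $n_y\ge0$ sensors, modelled by averaging functionals $M_s:X\to\R$, we define the stage cost
\begin{equation}\label{eq:stage}
\ell(x,v):=\sum_{i=1}^m\Big[(1-e^{-v_i})q_i+\phi_i(v_i)\Big]+\sum_{s=1}^{n_y}\psi_s\big(\ln M_s\vartheta^+\big).
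\end{equation}
The weighted difference of energy and entropy supply in \cite{Philipp,Source}, with positive weights, reduces to the first term after scaling the cost and the temperature. For a horizon $N\ge1$ and $x\in X$, we consider
\[
\OCPN:\qquad\min_{v\in\U^N}\ \I_N(x,v):=\sum_{k=0}^{N-1}\ell(x_k,v_k),\qquad e^{x_{k+1}}=Ae^{x_k}+Be^{v_k},\quad x_0=x.
\]
With $M:=(M_1,\dots,M_{n_y})^\top$, our assumptions read as follows.
\begin{enumerate}
\item[(A1)] The set $\U$ is a product of nonempty compact subintervals of $(-R,R)$ for some $R>0$. The functions $\phi_i,\psi_s\in C^2(\R,\R)$ are convex.
\item[(A2)] There is $\Gamma>0$ such that, for all $i$ and all $\vartheta\ge0$, $\tau\ge0$ with $\tau_i=0$,
\begin{equation}\label{eq:domination}
\sum_{n=0}^\infty(MA^nB\ee_i)^\top MA^n(A\vartheta+B\tau)\le\Gamma\,(C\vartheta+D\tau)_i,
\end{equation}
and $2\Gamma e^{4R}|\psi_s''-\psi_s'|\le1$ on $[-R,R]$ for all $s$.
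\end{enumerate}
For statements that are uniform in $N$ we add:
\begin{enumerate}
\item[(A3)] There is $\lambda>0$ such that, for all $i$,
\[
\min_{[-R,R]}\phi_i''+e^{-2R}\sum\nolimits_s M_sB\ee_i\,\min_{[-R,R]}\psi_s''\ge\lambda\kappa_i.
\]
\end{enumerate}
Assumption (A2) is void if $n_y=0$, and \eqref{eq:domination} always holds for the networks of Section~\ref{sec:examples}. The intervals in (A1) need not contain zero and may be single points, which models reservoirs at fixed temperatures. We put $\X:=\{x\in X:\|x\|\le R\}$. This set is invariant under all controls with values in $\U$.

\section{Sampled thermal systems: Comparison of optimal solutions}\label{sec:comparison}

\noindent Our first main result says that a warmer body calls for warmer ports at all future times, but by a strictly smaller amount.

\begin{theorem}[Comparison principle]\label{thm:comparison}
Let \textup{(A1)} and \textup{(A2)} hold and let $N\ge1$. For each $x\in\X$, the problem $\OCPN$ has a unique solution $v^\star(x)$. For all $x,\tilde x\in\X$ and $r\ge0$,
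\begin{equation}\label{eq:comparison}
x\le\tilde x+r\one\qquad\Longrightarrow\qquad v^\star(x)\le v^\star(\tilde x)+\rho r\one,
\end{equation}
where $\rho=1-\varepsilon^N<1$ and $\varepsilon:=\min_i\kappa_i^0/(8e^{4R}\kappa_i)$. In particular, $v^\star$ is order-preserving and $\|v^\star(x)-v^\star(\tilde x)\|\le\rho\|x-\tilde x\|$. If \textup{(A3)} holds as well, one may take
\begin{equation}\label{eq:rho}
\rho=\frac{3e^{2R}}{3e^{2R}+\lambda}\qquad\text{for all }N.
\end{equation}
\end{theorem}

The idea is to regard each pair of a time and a port as a vertex of a graph. The Hessian of the cost turns out to be a weighted Laplacian on this graph plus a nonnegative diagonal, so a maximum principle applies.

Let $a=(k,i)$ and $b=(l,j)$ range over $[0:N-1]\times[1:m]$, and put
\[
K_{ab}:=\begin{cases}(CA^{k-1-l}B)_{ij},&l<k,\\ D_{ij},&l=k,\\0,&l>k,\end{cases}\qquad
\begin{aligned}\gamma_a(\vartheta)&:=(CA^k\vartheta)_i,\\ \beta_a&:=H(A^{N-1-k}B\ee_i).\end{aligned}
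\]
A uniform temperature produces no heat flow. The energy balance accounts for a unit temperature pulse applied at $a$. These two facts give
\begin{equation}\label{eq:sums}
\gamma_a(\one)+\sum_bK_{ab}=\kappa_i,\qquad\beta_a+\sum_bK_{ba}=\kappa_i,\qquad\beta_a+\sum_{b:\,l>k}K_{ba}=\kappa_i^0.
\end{equation}
In particular, $0<\kappa_i^0\le\kappa_i$. For $o=(n,s)\in[1:N]\times[1:n_y]$, let $\psi_o:=\psi_s$ and $g_o:=M_sA^n$. Let $G_{ob}:=M_sA^{n-1-l}B\ee_j$ for $l<n$, and $G_{ob}:=0$ otherwise. The logarithmic reading of sensor $s$ at time $n$ is then
\[
y_o=\ln\Big(g_o(e^x)+\sum\nolimits_bG_{ob}e^{v_b}\Big).
\]
By \eqref{eq:energy}, the total supplied heat is $H(e^{x_N})-H(e^x)$. Hence, up to a term independent of $v$,
\begin{equation}\label{eq:reduced}
\I_N(x,v)=\sum_{a,b}K_{ab}e^{v_b-v_a}+\sum_a\Big[\beta_ae^{v_a}+\gamma_a(e^x)e^{-v_a}+\phi_i(v_a)\Big]+\sum_o\psi_o(y_o).
\end{equation}
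With $\pi_{oa}:=G_{oa}e^{v_a-y_o}$, the partial derivative $F_a:=\partial\I_N/\partial v_a$ is
\begin{equation}\label{eq:gradient}
\begin{aligned}
F_a(x,v)={}&\beta_ae^{v_a}+\sum\nolimits_bK_{ba}e^{v_a-v_b}-\gamma_a(e^x)e^{-v_a}-\sum\nolimits_bK_{ab}e^{v_b-v_a}\\
&+\phi_i'(v_a)+\sum\nolimits_o\psi_o'(y_o)\pi_{oa}.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:laplace}
Assume \textup{(A1)} and \textup{(A2)}. Let $(x,v),(\tilde x,\tilde v)\in\X\times\U^N$, and set $\xi:=x-\tilde x$ and $\eta:=v-\tilde v$. Then
\begin{equation}\label{eq:laplace}
F_a(x,v)-F_a(\tilde x,\tilde v)=\lambda_a\eta_a+\sum_{b\ne a}w_{ab}(\eta_a-\eta_b)+\omega_a(\eta_a\one-\xi)
\end{equation}
with positive functionals $\omega_a$ on $X$ and numbers $\lambda_a\ge e^{-R}\beta_a$ and $w_{ab}$ satisfying
\begin{gather}
\tfrac12e^{-2R}(K_{ab}+K_{ba})\le w_{ab}\le\tfrac32e^{2R}(K_{ab}+K_{ba}),\label{eq:wbounds}\\
W_a:=\omega_a(\one)+\sum\nolimits_{b\ne a}w_{ab}\le3e^{2R}\kappa_i.\label{eq:Wbound}
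\end{gather}
Under \textup{(A3)}, also $\lambda_a\ge\lambda\kappa_i$.
\end{lemma}

\begin{proof}
The set $\X\times\U^N$ is convex. It therefore suffices to show that, at each of its points, the derivative of $F_a$ in the direction $(\xi,\eta)$ has the stated form, and then to integrate along the segment.

The derivative of $y_o$ is $\dot y_o=e^{-y_o}g_o(e^x\xi)+\sum_b\pi_{ob}\eta_b$. The weights in this expression have total mass one, so
\[
\eta_a-\dot y_o=e^{-y_o}g_o\big(e^x(\eta_a\one-\xi)\big)+\sum\nolimits_{b\ne a}\pi_{ob}(\eta_a-\eta_b).
\]
The derivative of $\psi_o'(y_o)\pi_{oa}$ is $\pi_{oa}[\psi_o''\eta_a-(\psi_o''-\psi_o')(\eta_a-\dot y_o)]$. Setting $\varkappa_o:=(\psi_o''-\psi_o')(y_o)e^{-2y_o}$, we obtain the form \eqref{eq:laplace} with
\begin{align*}
\lambda_a&=\beta_ae^{v_a}+\phi_i''(v_a)+\sum\nolimits_o\pi_{oa}\psi_o''(y_o),\\
w_{ab}&=K_{ab}e^{v_b-v_a}+K_{ba}e^{v_a-v_b}-e^{v_a+v_b}\sum\nolimits_o\varkappa_oG_{oa}G_{ob},\\
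\omega_a(\varphi)&=e^{-v_a}\gamma_a(e^x\varphi)-e^{v_a}\sum\nolimits_o\varkappa_oG_{oa}\,g_o(e^x\varphi).
\end{align*}
Since $|y_o|\le R$, the bounds on $\lambda_a$ follow; for (A3), keep only the terms $o=(k+1,s)$.

Next we apply \eqref{eq:domination} to the pairs $(A^{k-1-l}B\ee_j,0)$ with $l<k$, to $(0,\ee_j)$ with $j\ne i$, and to $(A^k\vartheta,0)$. Using the symmetry in $a$ and $b$, we get
\[
\sum\nolimits_oG_{oa}G_{ob}\le\Gamma(K_{ab}+K_{ba})\quad(a\ne b),\qquad
\sum\nolimits_oG_{oa}\,g_o(\vartheta)\le\Gamma\gamma_a(\vartheta)\quad(\vartheta\ge0).
\]
By (A2), $|\varkappa_o|\le e^{-2R}/(2\Gamma)$. Moreover, $e^{v_a+v_b-2R}\le e^{\pm(v_a-v_b)}$ and $e^{v_a-2R}\le e^{-v_a}$. Thus, in $w_{ab}$ and in $\omega_a(\varphi)$ for $\varphi\ge0$, the sensor term is in modulus at most half of the remaining terms. This gives \eqref{eq:wbounds}, the positivity of $\omega_a$, and $\omega_a(\one)\le\frac32e^{2R}\gamma_a(\one)$. Now \eqref{eq:Wbound} follows from \eqref{eq:sums}.
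\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comparison}]
Minimisers exist because $\U^N$ is compact. Let $v$ and $\tilde v$ be any minimisers for $x$ and $\tilde x$, where $\xi=x-\tilde x\le r\one$. We show that $\eta=v-\tilde v\le\rho r\one$. Uniqueness is then the case $x=\tilde x$, $r=0$.

If $\eta_a>0$, then $v_a$ can be decreased and $\tilde v_a$ can be increased without violating the constraints. Hence $F_a(x,v)\le0\le F_a(\tilde x,\tilde v)$, and
\begin{equation}\label{eq:vi}
\lambda_a\eta_a+\sum_{b\ne a}w_{ab}(\eta_a-\eta_b)+\omega_a(\one)(\eta_a-r)\le0\qquad\text{whenever }\eta_a>0.
\end{equation}
Suppose that $\max_b\eta_b>r$, and choose a maximiser $a=(k,i)$ with $k$ as large as possible. All terms in \eqref{eq:vi} are nonnegative. By the last identity in \eqref{eq:sums}, either $\beta_a>0$, or $K_{ba}>0$ for some $b$ with $l>k$. In both cases one term is positive, a contradiction. Therefore $\zeta:=r\one-\eta\ge0$, and \eqref{eq:vi} yields
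\begin{equation}\label{eq:zeta}
\lambda_a(r-\zeta_a)+\sum\nolimits_{b\ne a}w_{ab}\zeta_b\le3e^{2R}\kappa_i\zeta_a\qquad\text{whenever }\zeta_a<r.
\end{equation}
Under (A3), this implies $\zeta_a\ge\lambda r/(3e^{2R}+\lambda)$ for all $a$, which proves \eqref{eq:rho}.

In general, $\lambda_a(r-\zeta_a)\ge e^{-R}\beta_ar-\kappa_i\zeta_a$ if $\zeta_a<r$. For such $a$, \eqref{eq:wbounds} and \eqref{eq:zeta} give
\[
\tfrac12e^{-2R}\Big(\beta_ar+\sum\nolimits_{b:\,l>k}K_{ba}\zeta_b\Big)\le4e^{2R}\kappa_i\zeta_a.
\]
By \eqref{eq:sums} and backward induction on $k$, we conclude that $\zeta_{(k,i)}\ge\varepsilon^{N-k}r$ for all $(k,i)$.
\end{proof}

The existence theorem in \cite{Source} uses a compact control set. For penalties on the ports, compactness is not needed in the present setting.

\begin{remark}
Let $n_y=0$. Suppose that $[\underline r,\overline r]$ contains zero, the essential range of $x$ and a minimiser of each $\phi_i$, and that $\U\supseteq[\underline r,\overline r]^m$. If the largest entry of $v^\star(x)$ exceeded $\overline r$, then \eqref{eq:sums} and \eqref{eq:gradient} would give $F_a>\kappa_i-\kappa_i=0$ at a latest maximiser $a$, contradicting optimality. The lower bound is analogous. Thus the optimal control stays in $[\underline r,\overline r]$ for every $N$. Since $\U$ may be arbitrarily large, the problem with $\U=\R^m$ has a unique solution too.
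\end{remark}

\subsection*{Discussion on the role of the exergy}
The product of a linear heat flow with the Carnot factor produces the couplings $K_{ab}e^{v_b-v_a}$ in \eqref{eq:reduced}. They are convex functions of differences, which makes the cost $L^\natural$-convex in the sense used in \cite{Zipkin}. The energy balance supplies the terms $\beta_ae^{v_a}$, which make the contraction strict even without any penalty. Tracking an interior temperature can create couplings of the opposite sign, because heating at one time substitutes for heating at another. Assumption (A2) says that the exergy couplings dominate these, pair by pair. This is why the admissible weight does not shrink as $N$ grows.

\section{Sampled thermal systems: Stability of MPC}\label{sec:mpc}

\noindent Let $\mu_N(x)\in\U$ be the first element of a solution to $\OCPN$. Outside $\X$, any solution may be chosen. The MPC closed loop is
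\begin{equation}\label{eq:loop}
e^{x_{k+1}}=Ae^{x_k}+Be^{\mu_N(x_k)}.
\end{equation}
The steady state for a constant input $v$ is $\chi(v):=\ln\big((I-A)^{-1}Be^v\big)$. As $(I-A)^{-1}B$ is averaging, $\chi$ is nonexpansive and maps $\U$ into $\X$. The steady-state cost is $\ell_{\tp}(v):=\ell(\chi(v),v)$.

\begin{theorem}[Stability for every horizon]\label{thm:mpc}
Assume \textup{(A1)} and \textup{(A2)}. Let $\rho$ be as in Theorem~\ref{thm:comparison}, and choose $k_0$ with $2e^{4R}\|A^{k_0}\|\le1$.
\begin{enumerate}[(i)]
\item For every $N\ge1$, the system \eqref{eq:loop} has exactly one steady state $\bar x_N$, and it is globally asymptotically stable. Every trajectory enters $\X$ in finite time, and
\[
\|x_k-\bar x_N\|\le\Big(\frac{1+\rho}2\Big)^{\lfloor k/k_0\rfloor}\|x_0-\bar x_N\|\qquad\text{for all }x_0\in\X,\ k\ge0.
\]
\item If \textup{(A3)} holds as well, then $\ell_{\tp}$ has a unique minimiser $v^{\tp}$ in $\U$. With $x^{\tp}:=\chi(v^{\tp})$, there are $c>0$ and $\theta\in(0,1)$ such that
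\[
\|\bar x_N-x^{\tp}\|\le c\,\theta^N\qquad\text{for all }N\ge1.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The steady states are the points $\chi(v)$ with $v=\mu_N(\chi(v))$. The map $\mu_N\circ\chi$ is a contraction of $\U$, so there is exactly one such point $\bar x_N=\chi(\bar v_N)$.

Choose $R'<R$ with $\U\subseteq[-R',R']^m$. Then $\|\bar x_N\|\le R'$, and every trajectory satisfies
\[
e^{-R'}(\one-A^k\one)\le e^{x_k}\le e^{R'}\one+A^ke^{x_0}.
\]
Hence it enters $\X$.

Let $x_0\in\X$ and $d:=\|x_0-\bar x_N\|\le2R$. By Theorem~\ref{thm:comparison} and induction, $\|x_k-\bar x_N\|\le d$ and $\|\mu_N(x_k)-\bar v_N\|\le\rho d$ for all $k$. The function $\pi:=e^{-\bar x_N}A^{k_0}e^{\bar x_N}$ satisfies $0\le\pi\le\frac12e^{-2R}$. Variation of constants gives
\[
\pi e^{-d}+(1-\pi)e^{-\rho d}\le e^{x_{k_0}-\bar x_N}\le\pi e^{d}+(1-\pi)e^{\rho d}.
\]
By Jensen's inequality, the left-hand side is at least the reciprocal of the right-hand side. Thus
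\[
|x_{k_0}-\bar x_N|\le\rho d+\pi\big(e^{(1-\rho)d}-1\big)\le\rho d+\pi e^{2R}(1-\rho)d\le\tfrac{1+\rho}2d,
\]
and the claim follows by iteration.

(ii) Let $v^{\tp}$ be any minimiser of $\ell_{\tp}$, and let $\tilde v\in\U^N$ be the constant sequence with this value. With $\bar K:=D+\sum_{n\ge0}CA^nB$ and $\bar G:=\sum_{n\ge0}MA^nB$, we have
\[
\ell_{\tp}(v)=\sum_{i,j}\bar K_{ij}e^{v_j-v_i}+\sum_i\big(\phi_i(v_i)-\kappa_i\big)+\sum_s\psi_s\big(\ln(\bar Ge^v)_s\big).
\]
Evaluate \eqref{eq:gradient} at $(x^{\tp},\tilde v)$. The trajectory is constant, so the two negative terms add up to $-e^{-v_i^{\tp}}(\bar Ke^{v^{\tp}})_i$. The other two sums are partial sums of the corresponding series in $\partial_i\ell_{\tp}(v^{\tp})$. Choose $\varrho\in(0,1)$ with $\|A^n\|=O(\varrho^n)$. Then $\beta_a=O(\varrho^{N-k})$, and
\[
|F_a(x^{\tp},\tilde v)-\partial_i\ell_{\tp}(v^{\tp})|\le c_1\varrho^{N-k}
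\]
with $c_1$ independent of $N$ and $a$.

Apply Lemma~\ref{lem:laplace} with $x=\tilde x=x^{\tp}$ and $v=v^\star(x^{\tp})$. By \eqref{eq:wbounds}, $w_{ab}=O(\varrho^{|k-l|})$. We may therefore fix $\theta\in(\varrho,1)$, independent of $N$, such that
\[
\sum\nolimits_{b\ne a}w_{ab}\big(\theta^{-|k-l|}-1\big)\le\tfrac12\lambda\kappa_i\qquad\text{for all }a.
\]
Let $a$ maximise $|\eta_a|\theta^{-(N-k)}$, and suppose that $\eta_a>0$; the negative case is symmetric. Then $\eta_b\le\theta^{-|k-l|}\eta_a$ for all $b$. Optimality gives $F_a(x^{\tp},v)\le0\le\partial_i\ell_{\tp}(v^{\tp})$. Hence \eqref{eq:laplace} implies
\[
\tfrac12\lambda\kappa_i\eta_a\le c_1\varrho^{N-k}\le c_1\theta^{N-k}.
\]
By the choice of $a$, we obtain $\|\mu_N(x^{\tp})-v^{\tp}\|\le c_2\theta^N$ with $c_2:=2c_1/(\lambda\min_i\kappa_i)$. With $\rho$ from \eqref{eq:rho},
\[
\|\bar x_N-x^{\tp}\|\le\|\bar v_N-v^{\tp}\|\le\frac{c_2}{1-\rho}\,\theta^N.
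\]
Every minimiser of $\ell_{\tp}$ is thus the limit of $\bar v_N$, which proves uniqueness.
\end{proof}

\subsection{Wrong models, delays and incomplete optimisation}
The stability proof does not use the value function, so the predictions need not come true. By a \emph{plant} we now mean any process that receives inputs $v_k\in\U$ and returns readings $x_k\in X$, where $x_k$ depends only on earlier inputs and on the initial condition. We assume that its asymptotic gain is at most one:
\begin{enumerate}
\item[(A4)] There is a nonexpansive map $\hat\chi:\R^m\to X$ with $\hat\chi(0)=0$ such that, along every trajectory and for every $\bar v\in\R^m$,
\[
\limsup_{k\to\infty}\|x_k-\hat\chi(\bar v)\|\le\limsup_{k\to\infty}\|v_k-\bar v\|.
\]
\end{enumerate}
Proposition~\ref{prop:plants} verifies this for thermal plants with arbitrary parameters.

We also define a \emph{sweep} $S:X\times\U^N\to\U^N$. The entry $S_a(x,V)$ minimises $\I_N(x,\cdot)$ over the admissible values of coordinate $a$, with all other coordinates frozen at $V$. These scalar problems can be solved in parallel.

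\begin{theorem}[Robust convergence]\label{thm:robust}
Let the model satisfy \textup{(A1)} and \textup{(A2)}, let the plant satisfy \textup{(A4)}, and let $N\ge1$. Then $\mu_N\circ\hat\chi$ has a unique fixed point $\bar v\in\U$.
\begin{enumerate}[(i)]
\item Under the feedback $v_k=\mu_N(x_k)$, every trajectory satisfies $v_k\to\bar v$ and $x_k\to\hat\chi(\bar v)$.
\item Assume \textup{(A3)} in addition. Let $V_{-1}\in\U^N$ be arbitrary, put $V_k:=S(x_k,V_{k-1})$, and let $v_k$ be the first element of $V_k$. Then the same limits hold.
\end{enumerate}
\end{theorem}

\begin{proof}
The map $\hat\chi$ sends $\U$ into $\X$, so $\mu_N\circ\hat\chi$ is a contraction of $\U$. Put $\bar x:=\hat\chi(\bar v)$. Applying (A4) to the zero vector shows that $x_k\in\X$ for large $k$.

(i) The number $r:=\limsup\|v_k-\bar v\|$ is finite, and $r\le\rho\limsup\|x_k-\bar x\|\le\rho r$. Hence $r=0$.

(ii) Let $x,\tilde x\in\X$, $V,\tilde V\in\U^N$ and $d:=\max\{\|x-\tilde x\|,\|V-\tilde V\|\}$. Replace entry $a$ of $V$ by $S_a(x,V)$ and entry $a$ of $\tilde V$ by $S_a(\tilde x,\tilde V)$, and apply Lemma~\ref{lem:laplace}. If $\eta_a>0$, scalar optimality gives $\lambda_a\eta_a+W_a(\eta_a-d)\le0$. So $\eta_a\le\rho d$ with $\rho$ from \eqref{eq:rho}. By symmetry,
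\[
\|S(x,V)-S(\tilde x,\tilde V)\|\le\rho\max\{\|x-\tilde x\|,\|V-\tilde V\|\}.
\]
In particular, the scalar minimisers are unique for $x\in\X$. Therefore $\bar V:=v^\star(\bar x)$ satisfies $S(\bar x,\bar V)=\bar V$. Let $r:=\limsup\|V_k-\bar V\|$. Then $\limsup\|x_k-\bar x\|\le r$ by (A4), so again $r\le\rho r$.
\end{proof}

\section{Stability of MPC for heat conduction with thermostats}\label{sec:examples}

\noindent Throughout this section, the sampling period is a fixed number $h>0$.

\subsection{Networks}
Consider $n$ compartments with heat capacities $c_j>0$ and conductances $\Lambda_{jl}=\Lambda_{lj}\ge0$ that define a connected graph. They are controlled by thermostats, as in \cite[Sec.~2.1]{Maschke}. The conductances to the thermostats form a nonnegative matrix $\Lambda^\partial\in\R^{n\times m}$ without zero columns:
\begin{equation}\label{eq:network}
c_j\dot\vartheta_j=\sum\nolimits_l\Lambda_{jl}(\vartheta_l-\vartheta_j)+\sum\nolimits_i\Lambda^\partial_{ji}(\tau_i-\vartheta_j).
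\end{equation}
For constant $\tau$, define the sampled system by
\[
A\vartheta(0)+B\tau:=\vartheta(h),\qquad C\vartheta(0)+D\tau:=\int_0^h(\Lambda^\partial)^\top\vartheta(t)\,\dee t.
\]

\begin{corollary}\label{cor:network}
Consider \eqref{eq:network} under \textup{(A1)}, with arbitrary sensors and $\psi_s=\alpha\psi_s^0$ for fixed convex $\psi_s^0\in C^2(\R,\R)$. There is $\alpha_0>0$, independent of $N$ and of the $\phi_i$, such that \textup{(A2)} holds for $0\le\alpha\le\alpha_0$. For these $\alpha$, the MPC closed loop has a globally asymptotically stable steady state for every horizon. Assumption \textup{(A3)} holds if all $\phi_i''$ are positive, or if $\alpha>0$ and one $(\psi_s^0)''$ is positive.
\end{corollary}

\begin{proof}
The system matrix of \eqref{eq:network} is irreducible, Metzler and Hurwitz. Hence $A,B,C,D$ have positive entries and $\|A^k\|\to0$. Uniform temperatures are steady, and summing \eqref{eq:network} over $j$ gives \eqref{eq:energy}. The right-hand side of \eqref{eq:domination} is a linear form with positive coefficients, so this inequality holds for large $\Gamma$. The rest of (A2) holds for small $\alpha$. The last statement follows from $M_sB\ee_i>0$.
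\end{proof}

The five-compartment network of \cite{Source} has this form if its two actuated compartments are regarded as thermostats. The corollary covers the quadratic tracking term used there, with a small enough weight. The same is true of the availability function
\[
\sum\nolimits_jc_j\big(e^{x_j}-e^{\bar x_j}-e^{\bar x_j}(x_j-\bar x_j)\big)
\]
proposed in the conclusion of \cite{Source}, for any reference state $\bar x$.

\subsection{The heat equation}
Let $\Omega\subset\R^d$ be a bounded connected Lipschitz domain. Let the heat capacity $c$ and the symmetric conductivity tensor $\Lambda$ be measurable, bounded and uniformly positive. Given nonzero $k_i\in\mathcal L^\infty(\partial\Omega)$ with $k_i\ge0$, consider weak solutions of
\begin{equation}\label{eq:heat}
c\,\partial_t\vartheta=\operatorname{div}(\Lambda\nabla\vartheta)\ \text{ in }\Omega,\qquad
\mathbf n^\top\Lambda\nabla\vartheta=\sum\nolimits_ik_i(\tau_i-\vartheta)\ \text{ on }\partial\Omega.
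\end{equation}
The supplied heat is $q_i=\int_0^h\int_{\partial\Omega}k_i(\tau_i-\vartheta)$.

\begin{corollary}
Equation \eqref{eq:heat} defines a sampled thermal system. Under \textup{(A1)} with $n_y=0$, the MPC closed loop has a globally asymptotically stable steady state in $\mathcal L^\infty(\Omega)$, for every sampling period and every horizon.
\end{corollary}

\begin{proof}
Define $A\vartheta(0)+B\tau:=\vartheta(h)$ and $(C\vartheta(0)+D\tau)_i:=\int_0^h\int_{\partial\Omega}k_i\vartheta$. These maps are positive by the weak maximum principle. Constants are solutions, and testing with $\one$ gives \eqref{eq:energy}.

The form $\int_\Omega\nabla\varphi^\top\Lambda\nabla\vartheta+\sum_i\int_{\partial\Omega}k_i\vartheta\varphi$ is a symmetric Dirichlet form. It is coercive on $H^1(\Omega)$, which embeds into $\mathcal L^r$ for some $r>2$. Its semigroup is therefore exponentially stable on $\mathcal L^2$, and bounded from $\mathcal L^2$ to $\mathcal L^\infty$ at positive times \cite[Ch.~6]{Ouhabaz}. Thus $\|A^k\|\to0$. Finally, $B\ee_i=(I-A)\bar\vartheta^i\ne0$, where $\bar\vartheta^i\ne0$ is the steady profile for $\tau=\ee_i$. Theorem~\ref{thm:mpc} now applies.
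\end{proof}

\subsection{Plants that differ from the model}

\begin{proposition}\label{prop:plants}
Let the true temperatures $\hat\vartheta_k$ start from a uniformly positive state and be generated by one of the following:
\begin{enumerate}[(i)]
\item any sampled thermal system with $m$ ports, on any state space;
\item any network \eqref{eq:network} with $m$ thermostats in which the $c_j$ are positive, locally Lipschitz functions of $\vartheta_j>0$, and all temperatures on the right-hand side are raised to a common power $\nu>0$.
\end{enumerate}
Let the readings be $x_k=\ln(O\hat\vartheta_{j_k})$, where $O$ is an averaging map into $X$, $0\le j_k\le k$ and $j_k\to\infty$. Then \textup{(A4)} holds.
\end{proposition}

\begin{proof}
The map $\ln\hat\vartheta\mapsto\ln(O\hat\vartheta)$ is nonexpansive and fixes zero, and the delays do not increase upper limits. It thus suffices to verify (A4) for $\ln\hat\vartheta_k$. Suppose that $\|v_k-\bar v\|\le r$ for $k\ge k_1$.

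(i) Let $\hat A,\hat B$ be the operators of the plant and $\bar\vartheta:=(I-\hat A)^{-1}\hat Be^{\bar v}$. Then
\[
e^{-r}\big(\bar\vartheta-\hat A^{k-k_1}\bar\vartheta\big)\le\hat\vartheta_k\le e^r\bar\vartheta+\hat A^{k-k_1}\hat\vartheta_{k_1},
\]
so $\limsup\|\ln\hat\vartheta_k-\ln\bar\vartheta\|\le r$.

(ii) The temperatures stay between the extreme initial and port temperatures. Hence $\Theta:=\hat\vartheta^\nu$ solves the cooperative linear system $\dot\Theta=E(t)(-L\Theta+\Lambda^\partial\tau^\nu)$, where $E(t)$ is diagonal with entries in a compact subset of $(0,\infty)$. Here $-L$ is Metzler, $L^{-1}$ has positive entries, and $L^{-1}\Lambda^\partial$ is averaging. Put $\bar\Theta:=L^{-1}\Lambda^\partial e^{\nu\bar v}$. For small $c_2>0$ and large $c_1$, the functions
\[
e^{\pm\nu r}\bar\Theta\pm c_1e^{-c_2t}L^{-1}\one
\]
are a supersolution and a subsolution that enclose $\Theta$ for $t\ge k_1h$. This gives the claim with the steady-state map $\bar v\mapsto\nu^{-1}\ln\bar\Theta$.
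\end{proof}

\subsection{Instability for strongly weighted remote sensors}
Stability of the plant and convexity of the penalties do not by themselves make MPC stable. The next example rests on the unstable sampling zeros of \cite{AHS}.

\begin{proposition}\label{prop:unstable}
Consider \eqref{eq:network} for a chain of three compartments, with one thermostat at the first and all capacities and conductances equal to one. Let $M\vartheta=\vartheta_3$, $\phi=0$, $\psi(y)=\alpha y^2$ and $\U=[-1,1]$. If $h$ is small enough, then for every $N$ and all sufficiently large $\alpha$, the optimal steady state $x=0$ is an unstable steady state of \eqref{eq:loop}.
\end{proposition}

\begin{proof}
Here $\ell_{\tp}(v)=\alpha v^2$, so $x=0$ is the optimal steady state. Write $\I_N=\mathcal E+\alpha\sum_oy_o^2$, where $\mathcal E$ is the supplied exergy. By \eqref{eq:sums}--\eqref{eq:gradient}, $\mathcal E(0,\cdot)$ is convex and stationary at $v=0$. The matrix $G$ is lower triangular with diagonal entries $MB>0$. So for $x=0$ the tracking term vanishes only at $v=0$, which is thus the unique minimiser. Its Hessian $\mathcal E_{vv}+2\alpha G^\top G$ is positive definite.

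By compactness, all minimisers are close to zero when $x$ is. By the implicit function theorem, they are given by a $C^1$ map $v^\star$ near zero. If $g$ is the matrix with rows $g_o$, then
\[
v_x^\star(0)=-\big(\mathcal E_{vv}+2\alpha G^\top G\big)^{-1}\big(\mathcal E_{vx}+2\alpha G^\top g\big)\longrightarrow-G^{-1}g\qquad(\alpha\to\infty).
\]
The Jacobian of \eqref{eq:loop} at zero therefore tends to $A-B(MB)^{-1}MA$, whose trace is $\operatorname{tr}A-MAB/MB$.

The step response of the third compartment is $s(t)=t^3/6+O(t^4)$, and $MB=s(h)$, $MAB=s(2h)-s(h)$. Hence this trace tends to $3-7=-4$ as $h\to0$. A $3\times3$ matrix with trace below $-3$ has an eigenvalue outside the closed unit disc, which implies instability.
\end{proof}

\section{Stability of MPC for heat exchanger networks with bounded entropy flows}\label{sec:flow}

\noindent We turn to the setting of \cite[Sec.~7]{Source}. The controls are now measurable, bounded entropy flows into a set $P\subseteq[1:n]$ of compartments:
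\begin{equation}\label{eq:flow}
\dot x=f(x)+u,\qquad f_i(x):=\sum\nolimits_j\Lambda_{ij}\big(e^{x_j-x_i}-1\big).
\end{equation}
The conductances $\Lambda_{ij}=\Lambda_{ji}\ge0$ define a connected graph. In this section, $\U$ consists of all $u\in\R^n$ with $|u_i|\le\bar u$ for $i\in P$ and $u_i=0$ otherwise. Since $f$ is invariant under shifts along $\one$, no constant control makes a steady state asymptotically stable. We consider
\[
\OCPT:\qquad\min_{u\in\mathcal L^\infty([0,T],\U)}\ \I(u,x):=\int_0^T(e^{x}-\one)^\top u+\Phi(x)\,\dee t
\]
subject to \eqref{eq:flow} and $x(0)=x_0$, with
\[
\Phi(x)=\sum\nolimits_{i\in P_0}\phi_i(x_i)+\alpha\psi(x).
\]
Arbitrary positive weights on energy and entropy reduce to this form by scaling the cost and shifting $x$. We assume:
\begin{enumerate}
\item[(B1)] We have $\emptyset\ne P_0\subseteq P$. Each $\phi_i\in C^2(\R,\R)$ has a minimiser and satisfies $\phi_i''>0$. The function $\psi\in C^2(\R^n,\R)$ is convex.
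\item[(B2)] Each compartment in $P\setminus P_0$ has a neighbour outside $P$.
\end{enumerate}
The example in \cite{Source} satisfies both conditions, with $P=\{1,5\}$, $P_0=\{1\}$ and $\psi$ the tracking term for compartments $3$ and $4$.

MPC with control horizon $\delta\le T$ applies the optimal control on $[0,\delta]$ and then optimises again. At the sampling instants, it iterates the map $\mathcal M_T:x_0\mapsto x^\star(\delta)$.

\begin{theorem}[Bounded entropy flows]\label{thm:flow}
Assume \textup{(B1)} and \textup{(B2)}, and let $\X_0\subset\R^n$ be bounded. There are a weighted maximum norm $\|\cdot\|_*$, a ball $\B=\{\|x\|_*\le R\}\supseteq\X_0$ and constants $\alpha_0,\sigma>0$ with the following property. For each $\delta>0$ there is $\bar u_0$ such that, for all $\alpha\in[0,\alpha_0]$, $\bar u\ge\bar u_0$ and $T\ge\delta$:
\begin{enumerate}[(i)]
\item For each $x_0\in\B$, the problem $\OCPT$ has a unique solution, and its state stays in $\B$.
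\item The map $\mathcal M_T$ is a contraction of $\B$ with factor $e^{-\sigma\delta/2}$. Its iterates thus converge exponentially to a unique fixed point $\bar x_T\in\B$.
\item The running cost has a unique minimiser $x^{\tp}$ among all controlled equilibria, and
\[
\|\bar x_T-x^{\tp}\|_*\le\frac{2R}{1-e^{-\sigma\delta/2}}\,e^{-\sigma(T-\delta)}.
\]
\end{enumerate}
\end{theorem}

The proof writes the adjoint variable as $e^{x-z}$. With
\[
g_i(x,z):=\sum\nolimits_j\Lambda_{ij}\big(1-e^{z_i-z_j}\big)-e^{z_i-x_i}\Phi_{x_i}(x),
\]
the optimality system becomes
\begin{equation}\label{eq:counter}
\begin{gathered}
\dot x=f(x)+u,\qquad-\dot z=g(x,z)-u,\qquad u\in\U,\\
u_i=\bar u\sign(z_i-x_i)\quad\text{if }i\in P\text{ and }z_i\ne x_i,
\end{gathered}
\end{equation}
with $x(0)=x_0$ and $z(T)=0$. This system resembles a counterflow heat exchanger: the network runs forward in time, a second network runs backward, and $u$ flows from the warmer to the colder one. We show that the bounds on $u$ matter only in two thin boundary layers, and that a maximum principle survives them.

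\begin{proof}
\emph{Step 1: Weights.} Choose $R$ such that $\X_0\subseteq[-R/2,R/2]^n$ and the minimisers of the $\phi_i$ lie in $(-R/2,R/2)$. Constants in $O(\cdot)$ depend only on the network, the $\phi_i$, $\psi$ and $R$. We decrease $\alpha_0\le1$ and increase $\bar u_0$ finitely many times, always independently of $T$.

Let $\underline k>0$ be a common lower bound for $e^{-2R}\phi_i''$ on $[-R,R]$ and for $|\phi_i'(\pm R/2)|/R$, where $i\in P_0$. Call a matrix $(a_{ij})$ \emph{admissible} if $e^{-2R}\Lambda_{ij}\le a_{ij}\le e^{2R}\Lambda_{ij}$. Let $l_i$ be the graph distance from $i$ to $P_0$, and put
\[
p_i:=1-\varepsilon_1\varepsilon_2^{\,l_i},\qquad\|x\|_*:=\max\nolimits_i|x_i|/p_i.
\]
We have $p_i-p_j\ge-\varepsilon_1\varepsilon_2^{l_i}$ for all $i,j$. Each $i\notin P_0$ has a neighbour $j$ with $p_i-p_j=\varepsilon_1\varepsilon_2^{l_i-1}(1-\varepsilon_2)$. Choosing first $\varepsilon_2$, then $\varepsilon_1\le\frac12$, and then $\sigma$ small and positive, we obtain, for all admissible $a$ and $a'$,
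\begin{equation}\label{eq:weights}
\begin{aligned}
\sum\nolimits_ja_{ij}(p_i-p_j)&\ge3\sigma&&(i\notin P_0),\\
\sum\nolimits_j(a_{ij}+a'_{ij})(p_i-p_j)+\underline k\,p_i&\ge3\sigma&&(i\in P_0).
\end{aligned}
\end{equation}
If $x\in\B$ and $x_i=Rp_i$, then $f_i(x)\le f_i(Rp)=-R\sum_ja_{ij}(p_i-p_j)$ for an admissible $a$, by the mean value theorem. The sum in $g_i$ is estimated in the same way, and $\phi_i'(Rp_i)\ge R\underline k$ for $i\in P_0$. The lower faces of $\B$ are analogous. For small $\alpha_0$ and all $x,z\in\B$, this gives
\begin{equation}\label{eq:barrier}
\begin{aligned}
\pm f_i(x)&<0&&\text{if }i\notin P,\ x_i=\pm Rp_i,\\
\pm g_i(x,z)&<0&&\text{if }i\notin P,\ z_i=\pm Rp_i,\\
\pm\big(f_i(x)+g_i(x,z)\big)&<0&&\text{if }i\in P,\ x_i=z_i=\pm Rp_i.
\end{aligned}
\end{equation}
We take $\bar u_0$ larger than the maxima of $\|f\|$ on $\B$ and of $\|g\|$ on $\B\times\B$.

\emph{Step 2: A solution of \eqref{eq:counter} in $\B\times\B$.} Let $x_0\in\B$, and let $\Pi$ be the componentwise projection onto $\B$. Replace $f(x)$ and $g(x,z)$ by $f(\Pi x)$ and $g(\Pi x,\Pi z)$, and use $u_i=\bar u\tanh(\nu(z_i-x_i))$ for $i\in P$. The right-hand side is bounded and continuous. By Schauder's theorem, there is a solution with $x(0)=x_0$ and $z(T)=0$. As $\nu\to\infty$, a subsequence converges uniformly, with weak-$*$ convergent controls. The limit solves the projected version of \eqref{eq:counter}.

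We claim that the projection is inactive. For $i\notin P$, \eqref{eq:barrier} prevents $x_i$ from leaving $[-Rp_i,Rp_i]$ forward in time, and $z_i$ from leaving it backward in time. Let $i\in P$. Both $x_i$ and $z_i$ increase strictly while $z_i>x_i$, and decrease strictly while $z_i<x_i$. Suppose that $\max\{x_i,z_i\}$ attains a maximum greater than $Rp_i$ at $t_0$.
\begin{itemize}[leftmargin=1.5em]
\item If $z_i(t_0)>x_i(t_0)$, then $t_0<T$, and $z_i$ is larger just after $t_0$.
\item If $z_i(t_0)<x_i(t_0)$, then $t_0>0$, and $x_i$ is larger just before $t_0$.
\item If $z_i(t_0)=x_i(t_0)$, then $t_0<T$. The $C^1$ function $z_i-x_i$ has positive derivative at $t_0$ by \eqref{eq:barrier}, so again $z_i$ is larger just after $t_0$.
\end{itemize}
Each case is a contradiction. The lower bound is symmetric, and the claim follows.

\emph{Step 3: Optimality.} We use Mangasarian's convexity argument \cite{Mangasarian}. Put $w:=e^{x-z}>0$ and $\mathcal H_t:=\Phi+w(t)^\top f$. This function is strictly convex, since the graph is connected and $P_0\ne\emptyset$. A direct computation gives $\dot w=w(f+g)=-\nabla\mathcal H_t(x)$ and $w(T)=e^{x(T)}$. As $(e^x)^\top f(x)=0$, the cost can be written as
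\[
\I(u,x)=\one^\top\big(e^{x(T)}-e^{x_0}\big)+\int_0^T\Phi(x)-\one^\top u\,\dee t.
\]
For any admissible pair $(\tilde u,\tilde x)$, we have $\one^\top(e^{\tilde x(T)}-e^{x(T)})\ge w(T)^\top(\tilde x-x)(T)$. Integrating the derivative of $w^\top(\tilde x-x)$ yields
\[
\I(\tilde u,\tilde x)-\I(u,x)\ge\int_0^T\Big[\mathcal H_t(\tilde x)-\mathcal H_t(x)-\nabla\mathcal H_t(x)^\top(\tilde x-x)\Big]+(w-\one)^\top(\tilde u-u)\,\dee t.
\]
The last term is nonnegative by \eqref{eq:counter}, and the bracket is positive unless $\tilde x=x$. This proves (i).

\emph{Step 4: Boundary layers.} Consider any solution of \eqref{eq:counter} in $\B\times\B$, and let $d:=z-x$. Then $\dot d=-f-g=O(1)$. Since $\dot x=u+O(1)$ and $\dot z=u+O(1)$, we have almost everywhere
\[
\ddot d_i=\sum\nolimits_j\Lambda_{ij}\big(e^{x_j-x_i}+e^{z_i-z_j}\big)(u_i-u_j)+e^{d_i}\big(\Phi_{xx}(x)u\big)_i+O(1).
\]
Let $i\in P$ and $d_i>0$. Then $u_i=\bar u\ge u_j$ for all $j$. A fixed positive multiple of $\bar u$ is contributed by $\phi_i''$ if $i\in P_0$, and by the neighbour from (B2) otherwise. The contribution of $\psi$ is $O(\alpha\bar u)$. Hence $\ddot d_i\ge c\bar u$ for a constant $c>0$. Likewise, $\ddot d_i\le-c\bar u$ where $d_i<0$.

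Thus $|d_i|$ is strictly convex on each component of $\{d_i\ne0\}$, so each component contains $0$ or $T$. As $\dot d_i=O(1)$, its length is at most $\Delta:=c'/\bar u$ for a constant $c'$. We require $2\Delta\le\delta$ and conclude that
\begin{equation}\label{eq:singular}
x_i=z_i\quad\text{on }[\Delta,T-\Delta]\quad\text{for all }i\in P.
\end{equation}

\emph{Step 5: Comparison.} Take two solutions of \eqref{eq:counter} in $\B\times\B$, with arbitrary boundary values. Let $\xi:=x-\tilde x$, $\eta:=z-\tilde z$ and $\zeta:=\eta-\xi$. We claim that
\begin{equation}\label{eq:dichotomy}
\|\xi(t)\|_*\le\big(1+O(\Delta)\big)\Big(e^{-\sigma t}\|\xi(0)\|_*+e^{-\sigma(T-t)}\|\eta(T)\|_*\Big),\qquad t\in[0,T].
\end{equation}
The switching rule implies $(u_i-\tilde u_i)\zeta_i\ge0$. At each time there are admissible $a,a'$ such that
\begin{align*}
f_i(x)-f_i(\tilde x)&=\sum\nolimits_ja_{ij}(\xi_j-\xi_i),\\
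g_i(x,z)-g_i(\tilde x,\tilde z)&=\sum\nolimits_ja'_{ij}(\eta_j-\eta_i)-\big[k_i\xi_i+O(|\zeta_i|)\big]+O(\alpha)(\|\xi\|+\|\eta\|).
\end{align*}
The square bracket is present only for $i\in P_0$, and then $k_i\ge\underline k$.

Let $\omega(t):=\omega_0e^{-\sigma t}+\omega_Te^{-\sigma(T-t)}$, with arbitrary $\omega_0>\|\xi(0)\|_*$ and $\omega_T>\|\eta(T)\|_*$. Then $|\dot\omega|\le\sigma\omega$. Let $Q$ be the maximum of $\max\{\|\xi\|_*,\|\eta\|_*\}/\omega$ on $[0,T]$. We must show $Q\le1+O(\Delta)$, so assume $Q>1$. After exchanging the two solutions if necessary, there are $i$ and $t_0$ with
\[
\max\{\xi_i(t_0),\eta_i(t_0)\}=sp_i,\qquad s:=Q\omega(t_0).
\]

Suppose first that $i\notin P$, so that $\xi_i$ and $\eta_i$ are $C^1$. If $\xi_i(t_0)=sp_i$, then $t_0>0$, and maximality gives $\dot\xi_i(t_0)\ge-\sigma s$. But \eqref{eq:weights} gives $\dot\xi_i(t_0)\le-3\sigma s$. If $\eta_i(t_0)=sp_i$, then $t_0<T$, and similarly
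\[
-\sigma s\le-\dot\eta_i(t_0)\le\big(-3\sigma+O(\alpha)\big)s.
\]
Both cases are impossible for small $\alpha_0$. Hence $i\in P$.

Within distance $3\Delta$ of $t_0$, we have $\|\xi\|_*,\|\eta\|_*\le(1+O(\Delta))s$, and so $\dot\zeta_i=O(s)$. By \eqref{eq:singular}, it follows that $\zeta_i=O(\Delta s)$ on $J:=[t_0-2\Delta,t_0+2\Delta]\cap[0,T]$. In particular, $\xi_i(t_0)\ge(1-O(\Delta))sp_i$. Moreover, \eqref{eq:weights} shows that, for $t\in J$,
\begin{equation}\label{eq:push}
\xi_i(t)\ge(1-\varepsilon_3)sp_i\quad\Longrightarrow\quad\dot\zeta_i(t)\ge\big(3\sigma-O(\varepsilon_3+\Delta+\alpha)\big)s>0.
\end{equation}
Here $\varepsilon_3>0$ is a small fixed number, $\alpha_0$ is small, and $\Delta$ is small compared with $\varepsilon_3$.

If $\zeta_i(t_0)\ge0$, we move forward in time. As long as the premise of \eqref{eq:push} holds, $\zeta_i$ is positive for $t>t_0$. Then $u_i\ge\tilde u_i$, so $\dot\xi_i\ge-O(s)$ and $\xi_i\ge(1-O(\Delta))sp_i$. By continuity, the premise therefore holds on all of $J\cap[t_0,T]$. If $t_0+2\Delta\le T$, then $\zeta_i(t_0+\Delta)>0$ contradicts \eqref{eq:singular}. So $T\in J$, and
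\[
p_i\,\omega(T)\ge\eta_i(T)\ge\xi_i(T)\ge\big(1-O(\Delta)\big)Q\,p_i\,\omega(T).
\]
If $\zeta_i(t_0)<0$, we move backward in time. Now \eqref{eq:push} keeps $\zeta_i$ negative, so $u_i\le\tilde u_i$ and $\dot\xi_i\le O(s)$. The same argument gives $0\in J$ and
\[
p_i\,\omega(0)\ge\xi_i(0)\ge\big(1-O(\Delta)\big)Q\,p_i\,\omega(0).
\]
In both cases $Q\le1+O(\Delta)$, which proves \eqref{eq:dichotomy}.

\emph{Step 6: Conclusion.} Choose $\bar u_0$ so large that the factor in \eqref{eq:dichotomy} is at most $\min\{2,e^{\sigma\delta/2}\}$. For two optimal solutions we have $\eta(T)=0$, so (ii) follows by taking $t=\delta$.

By \eqref{eq:barrier} and the Poincar\'e--Miranda theorem, there is $(x^{\tp},z^{\tp})\in\B\times\B$ at which
\[
f_i=g_i=0\quad(i\notin P),\qquad x_i^{\tp}=z_i^{\tp}\ \text{ and }\ f_i+g_i=0\quad(i\in P).
\]
With $u=-f(x^{\tp})$, this is a constant solution of \eqref{eq:counter}. As in Step~3, $x^{\tp}$ is a stationary point of the strictly convex function $\Phi+w^\top f$, where $w=e^{x^{\tp}-z^{\tp}}$. Since $w_i=1$ on $P$, this function equals the running cost $\Phi-\one^\top u$ at every controlled equilibrium. Hence $x^{\tp}$ is the unique optimal one.

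Finally, apply \eqref{eq:dichotomy} to this constant solution and the optimal solution starting at $x^{\tp}$. We get $\|\mathcal M_T(x^{\tp})-x^{\tp}\|_*\le2Re^{-\sigma(T-\delta)}$. Together with (ii), this proves (iii).
\end{proof}

\section{Conclusion and Outlook}\label{sec:conclusion}

\noindent For linear heat transport with sampled, bounded port temperatures, minimising the supplied exergy defines an order-preserving contraction. This remains true with convex port penalties of any size, and with interior tracking terms that satisfy (A2). Closed-loop convergence then requires neither a long horizon nor an accurate model. Under (A3), it does not require complete optimisation either, and for an exact model the offset from the optimal steady state decays exponentially in the horizon. For bounded entropy flows, stability at every horizon and the exponential offset estimate hold semiglobally under the conditions of Theorem~\ref{thm:flow}.

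Two questions remain open. Our bounds on the interior tracking weight are only sufficient, and they deteriorate exponentially with the logarithmic temperature range. The exact boundary between Corollary~\ref{cor:network} and Proposition~\ref{prop:unstable} is unknown. In addition, the prediction model must be linear in the temperatures and positive. Systems with a reversible part, such as the gas-piston system of \cite{Source}, will need a different argument.

\end{document}
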